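\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Limits on the decay rate of the weakly coupled wave-plate system with one internal damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

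\begin{document}
\maketitle

\begin{abstract}
\noindent A wave equation and a hinged plate equation in a bounded domain of $\R^n$ are coupled by a zero order term, and one of them is damped. Fu and L\"u obtained logarithmic decay of smooth solutions when the coupling and damping regions overlap. We ask how fast the decay can be made by choosing the coefficients. For any bounded coupling and damping, and for almost every density of the undamped component, the polynomial decay exponent is at most $1/3$ if the wave is damped, and at most $\max\{2/(n+6),1/8\}$ if the plate is damped. In every smooth domain, if the damping region observes the wave equation, a continuous coupling attains $1/3$ up to a logarithm. Constant coefficients give only $1/4$. On an interval, with a prescribed density and a damping effective on a subinterval, the optimal exponents in the two cases are $2/5$ and $1/4$. On the square $(0,\pi)^2$ with unit density, no uniformly positive damping of the wave gives more than $2/5$, while dampings that vanish on one side give, with suitable couplings, exponents arbitrarily close to $1/2$.
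\end{abstract}

\noindent{\bf Key Words}. Coupled wave-plate equations, indirect damping, optimal decay rate, sum rule, random coupling.

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^n$, $n\ge1$, with boundary $\Gamma$. We study the system
\begin{equation}\label{sys}
\begin{cases}
\rho^{1-\alpha}y_{tt}-\Delta y+c(x)z+\alpha d(x)y_t=0&\text{in }\R^+\times\Omega,\\
\rho^{\alpha}z_{tt}+\Delta^2z+c(x)y+(1-\alpha)d(x)z_t=0&\text{in }\R^+\times\Omega,\\
y=z=\Delta z=0&\text{on }\R^+\times\Gamma .
\end{cases}
\end{equation}
The coupling $c$ and the damping $d\ge0$ are bounded real functions. The damping acts on the wave if $\alpha=1$ and on the plate if $\alpha=0$. The constant $\rho>0$ is the density of the undamped component, and changing it amounts to a dilation of $\Omega$. All decay rates refer to the energy norm, for data in the domain of the generator.

For $\rho=1$, Fu and L\"u \cite{FL} obtained the rate $1/\log t$ when $c,d\ge0$ have positive lower bounds on a common open set. They refer to Lebeau \cite{Le} for the sharpness of this rate, which concerns the least favorable coefficients. Favorable ones give polynomial decay. This goes back to Alabau, Cannarsa and Komornik \cite{ACK}; see \cite{Te,Gu} for wave-plate systems. For positive constants $c$ and $d$, the exact rates are $t^{-1/4}$ if $\alpha=1$ and $t^{-1/8}$ if $\alpha=0$ (see Remark \ref{const}). Localized couplings between equations of the same type are treated in \cite{AL,ABN}, and recent sharp rates for other systems with constant coupling are in \cite{RZ,Ha}. For a model with two scalar oscillators, Haraux and Jendoubi \cite{HJ} found the best exponential rate over all stiffnesses and couplings. We know of no earlier work that optimizes the decay exponent of \eqref{sys} over the bounded coefficients admitted in \cite{FL}.

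That optimization is the subject of this paper. For $\alpha=1$ we find three regimes.
\begin{itemize}
\item For any $c$ and $d$, the exponent is at most $1/3$ for almost every $\rho$. In every smooth domain, suitable $c$ and $d$ attain $1/3$, up to a logarithm, for all $\rho$ at once.
\item If the damped wave equation alone is exponentially stable, and $\Omega$ is smooth or a square, the exponent is at most $2/5$ for every $\rho$. On an interval, a coupling adapted to $\rho$ attains $2/5$ up to a logarithm.
\item On $(0,\pi)^2$ with $\rho=1$, the degenerate dampings $x_2^\beta$ and suitable couplings give exponents tending to $1/2$ as $\beta\to\infty$.
\end{itemize}
For $\alpha=0$, the exponent is at most $\max\{2/(n+6),1/8\}$ for almost every $\rho$. On an interval, with damping effective on a subinterval, the optimal exponent is $1/4$ for every $\rho$.

The mechanism is the mismatch of the two dispersion relations. At time frequency $\la$, the wave and the plate have wave numbers of order $\la$ and $\sqrt\la$. Resonant transfer of energy therefore needs Fourier components of $c$ of frequency about $\la$, and a bounded function has only a finite $L^2$ mass to share among them. The difficulty in the lower bounds is that nothing is assumed about spectral multiplicities or, in the first regime, about the resolvent of the damped equation. We handle it with a sum rule, in the spirit of the Bode--Fano bounds for passive networks \cite{Fa}, and an average over $\rho$, in the spirit of spectral averaging \cite{SW}. The fast couplings are random Fourier series. Compensating a mismatch of wave numbers by an oscillating coefficient is known in optics as quasi-phase matching \cite{ABDP}.

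Section \ref{s2} states the theorems. Section \ref{s3} reduces them to estimates for the undamped component. Section \ref{s4} constructs weakly damped modes, and Section \ref{s5} proves three inequalities for random couplings. The proofs are completed in Section \ref{s6}.

\section{Statement of the main results}\label{s2}

The boundary $\Gamma$ is $C^\infty$ unless $\Omega$ is said to be a square. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and the inner product of $L^2$. The letter $C$ stands for positive constants independent of time and frequency, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

Let $A=-\Delta$ with Dirichlet conditions. Denote its eigenvalues by $\mu_1\le\mu_2\le\cdots$, and fix real orthonormal eigenfunctions $e_j$. Put
\[
(u,v,K,L)=(z,y,A^2,A)\ \text{ if }\alpha=1,\qquad (u,v,K,L)=(y,z,A,A^2)\ \text{ if }\alpha=0 .
\]
Thus $u$ is the undamped component. Write $Ke_j=\kappa_je_j$ and $\nu_j=(\kappa_j/\rho)^{1/2}$. With $X=(u,v)$, system \eqref{sys} reads $\cM X_{tt}+\cD X_t+\cL X=0$, where
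\[
\cM=\begin{pmatrix}\rho&0\\0&1\end{pmatrix},\qquad
\cD=\begin{pmatrix}0&0\\0&d\end{pmatrix},\qquad
\cL=\begin{pmatrix}K&c\\c&L\end{pmatrix}.
\]
We call a real $c\in L^\infty(\Omega)$ \emph{admissible} if $\cL$ is positive definite, and we consider only such couplings. It suffices that $\|c\|_\infty<\mu_1^{3/2}$. The damping is always a nonnegative element of $L^\infty(\Omega)$.

\begin{remark}
Admissibility is necessary for decay. Without it, the lowest eigenvalue of $\cL+s\cD+s^2\cM$ vanishes for some $s\ge0$, and there is a solution $e^{st}X$ with $X\neq0$.
\end{remark}

\begin{remark}
Let $r=\rho^{\alpha-1/2}$. Replacing $x$ by $rx$ and $z$ by $rz$, and rescaling time, turns \eqref{sys} into the system of \cite{FL} on $r\Omega$. The new coupling is $r^{-3}c(\cdot/r)$, and the new damping is a constant multiple of $d(\cdot/r)$.
\end{remark}

Give $H=D(\cL^{1/2})\times L^2(\Omega)^2$ the energy norm $\|(X,Y)\|_H^2=\|\cL^{1/2}X\|^2+\|\cM^{1/2}Y\|^2$. The operator
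\[
\cA(X,Y)=\big(Y,-\cM^{-1}(\cL X+\cD Y)\big),\qquad D(\cA)=D(\cL)\times D(\cL^{1/2}),
\]
has compact resolvent and generates a contraction semigroup. The decay rate is the nonincreasing function
\[
m(t)=\sup\big\{\|e^{t\cA}U\|_H:\ \|U\|_H+\|\cA U\|_H\le1\big\}.
\]
The estimate of \cite{FL} is $m(t)\le C/\log(2+t)$. Our first theorem limits its improvement.

\begin{theorem}\label{t1}
Let $\sigma=3$ if $\alpha=1$, and $\sigma=\min\{3+n/2,\,8\}$ if $\alpha=0$. Fix any admissible $c$ and any damping $d$. For almost every $\rho>0$ there is a constant $C$ such that
\[
m(t)\ge C^{-1}(t\log^2t)^{-1/\sigma},\qquad t\ge2 .
\]
\end{theorem}

The proof uses nothing about $\Omega$ beyond Weyl's law. It therefore also covers the square and the $C^4$ domains of \cite{FL}.

For the converse, consider nonempty open sets $\omega\subset\Omega$ such that
\begin{equation}\label{O}
\|w\|\le C\big(\tau^{-1}\|(A-\tau^2)w\|+\|w\|_{L^2(\omega)}\big),\qquad w\in D(A),\ \tau\ge1 .
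\end{equation}
This follows from exact observability of the wave equation from $\omega$ (see \cite{BZ,Mi}), and so from the geometric control condition of \cite{BLR}. It is trivial for $\omega=\Omega$, and it holds for every $\omega$ if $n=1$. Put $\omega^\eps=\{x\in\Omega:\operatorname{dist}(x,\omega)<\eps\}$.

\begin{theorem}\label{t2}
Let $\alpha=1$, let $\omega$ satisfy \eqref{O}, and let $d\ge d_0>0$ on $\omega^{\eps_0}$ for some $\eps_0>0$. There is a nonnegative admissible $c\in C(\overline\Omega)$ such that, for every $\rho>0$,
\[
m(t)\le C_\rho\,t^{-1/3}\log^3t,\qquad t\ge2 .
\]
One can take $c$ arbitrarily small, bounded away from zero on $\omega$, and zero outside $\omega^{\eps_0}$.
\end{theorem}

So, for $\alpha=1$ and every smooth domain, $1/3$ is the supremum of the exponents that one pair $(c,d)$ can achieve for a set of densities of positive measure.

We next prescribe $\rho$. The condition
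\begin{equation}\label{E}
\|w\|\le C\la^{-1}\|(L-\la^2+i\la d)w\|,\qquad w\in D(L),\ \la\ge1,
\end{equation}
holds if the uncoupled equation $v_{tt}+Lv+dv_t=0$ is exponentially stable. In particular, it holds if $d\ge d_0>0$ on $\Omega$.

\begin{theorem}\label{t3}
Let $\alpha=1$, let $\Omega$ be smooth or a square, and let $d$ satisfy \eqref{E}. For every admissible $c$ and every $\rho>0$, one has $m(t)\ge C^{-1}t^{-2/5}$ for $t\ge2$.
\end{theorem}

\begin{theorem}\label{t4}
Let $\Omega=(0,\pi)$ and $\rho>0$, and let $d\ge d_0>0$ on a nonempty open subinterval. Let $\sigma=5/2$ if $\alpha=1$, and $\sigma=4$ if $\alpha=0$.

{\rm(i)} For every admissible $c$, one has $m(t)\ge C^{-1}t^{-1/\sigma}$ for $t\ge2$.

{\rm(ii)} For some continuous admissible $c\ge0$ supported in that subinterval, one has $m(t)\le Ct^{-1/\sigma}\log^4t$ for $t\ge2$.
\end{theorem}

On the square, \eqref{E} cannot be dropped from Theorem \ref{t3}. A degenerate damping can give faster decay than any uniformly positive damping gives with any coupling.

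\begin{theorem}\label{t5}
Let $\Omega=(0,\pi)^2$, $\alpha=\rho=1$ and $d(x)=x_2^\beta$ with $\beta\ge40$. There is a positive admissible $c\in C(\overline\Omega)$ such that
\[
m(t)\le C\Big(\frac{\log t}{t}\Big)^{1/\sigma},\qquad \sigma=2+\frac{20}{\beta+2},\qquad t\ge2 .
\]
\end{theorem}

\begin{remark}
For $\alpha=0$ and $n\ge10$, constant coefficients attain the exponent in Theorem \ref{t1}. We do not know whether that exponent is optimal for $\alpha=0$ and $2\le n\le9$. We also do not determine the best exponent for a prescribed $\rho$ when $n\ge2$.
\end{remark}

\section{Estimates for the damped and the reduced operators}\label{s3}

For $\la>0$ and $0\le b\in L^\infty(\Omega)$, put $P_b(\la)=L-\la^2+i\la b$. This operator is invertible as soon as it is injective, and we then write $G=G_b(\la)$ for its inverse. We have
\begin{equation}\label{id}
G^*f=\overline{G\bar f},\qquad \la\|\sqrt b\,w\|^2=\im\ip{P_bw}{w},\qquad \|\sqrt b\,G\|^2\le\la^{-1}\|G\| .
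\end{equation}
If $b\ge\delta>0$, then $G$ exists and $\|G\|\le(\la\delta)^{-1}$.

Eliminating $v$ from the stationary system gives the Schur complement
\[
S=K-\rho\la^2-cGc=T-\rho\la^2+iV,
\]
where
\[
T=T_b(\la)=K-B,\qquad B=\tfrac12c(G+G^*)c,\qquad V=\la\,cG^*bGc\ge0 .
\]
The operator $T$ is self-adjoint, has compact resolvent, and does not depend on $\rho$. It commutes with complex conjugation, and
\begin{equation}\label{real}
Bu=c\re(Gcu)\qquad\text{for real }u .
\end{equation}
We denote its eigenvalues by $h_1(\la)\le h_2(\la)\le\cdots$, and real orthonormal eigenfunctions by $u_j(\la)$.

\begin{lemma}\label{l1}
{\rm(i)} If $b\ge\delta>0$, then $\int_0^\infty\la^2\|\sqrt b\,G_b(\la)f\|^2d\la\le\pi\|f\|^2$.

{\rm(ii)} If \eqref{O} holds and $d\ge d_0>0$ on $\omega$, then \eqref{E} holds.
\end{lemma}

\begin{proof}
(i) Solve $w_{tt}+Lw+bw_t=0$ with $w(0)=0$ and $w_t(0)=f$. The energy decays exponentially, so $2\int_0^\infty\|\sqrt b\,w_t\|^2dt=\|f\|^2$. The Fourier transform of $1_{t>0}w_t$ is $i\la G_b(\la)f$. Apply Plancherel's theorem.

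(ii) If $L=A$, use \eqref{O} with $\tau=\la$. If $L=A^2$, use it with $\tau=\sqrt\la$, together with $\|(A-\la)w\|\le\la^{-1}\|(A^2-\la^2)w\|$. In both cases $\|w\|\le C(\la^{-1}\|P_dw\|+\|\sqrt d\,w\|)$, and \eqref{id} gives \eqref{E}.
\end{proof}

The next lemma produces all our lower bounds.

\begin{lemma}\label{l2}
Let $\la\ge1$, $0<\delta\le1$ and $b\in\{d,d+\delta\}$. Suppose that $G_b(\la)$ exists and that some $u\in D(K)$ satisfies
\begin{equation}\label{Q}
\|u\|=1,\qquad\|(T_b(\la)-\rho\la^2)u\|\le\la\delta,\qquad\|\sqrt b\,G_b(\la)cu\|^2\le\delta .
\end{equation}
Then $m(t)\ge(C\la)^{-1}$ for $0\le t\le(C\delta)^{-1}$, where $C$ depends only on $\rho$.
\end{lemma}

\begin{proof}
We first find a unit vector $w$ with $\|Sw\|\le3\la\delta$. If $S$ is not invertible, it has a kernel. Otherwise, the identity $2iS^{-1}V(S^*)^{-1}=(S^*)^{-1}-S^{-1}$ gives $\|S^{-1}V^{1/2}\|^2\le\|S^{-1}\|$. Since $\|V^{1/2}u\|^2\le\la\delta$,
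\[
1=\|S^{-1}(T-\rho\la^2)u+iS^{-1}Vu\|\le\la\delta\|S^{-1}\|+(\la\delta\|S^{-1}\|)^{1/2}.
\]
Hence $\la\delta\|S^{-1}\|>1/3$, and $w$ exists.

Put $v=-Gcw$, $X=(w,v)$ and $U=(X,i\la X)$. Then
\[
(\cA-i\la)U=\big(0,-\cM^{-1}(Sw,\,i\la(d-b)v)\big).
\]
Thus $\|(\cA-i\la)U\|_H\le C\delta\|U\|_H$ and $\|\cA U\|_H\le C\la\|U\|_H$. Duhamel's formula gives $\|e^{t\cA}U-e^{i\la t}U\|_H\le Ct\delta\|U\|_H$, and the lemma follows.
\end{proof}

The upper bounds come from the following criterion, in which $b=d$.

\begin{lemma}\label{l3}
Suppose that $c=0$ a.e.\ on $\{d=0\}$ and that $cd>0$ on a nonempty open set. Let $\gamma=\la^{-\sigma}\log^{-q}\la$ with $\sigma\ge1$ and $q\ge0$. Suppose that, for all large $\la$, $\|G_d(\la)\|\le C$ and
\begin{equation}\label{H}
\gamma^{1/2}\|u\|\le C\big(\|\sqrt d\,Gcu\|+\la^{-1}\|Su\|\big),\qquad u\in D(K).
\end{equation}
Then $m(t)\le C(t^{-1}\log^{q+1}t)^{1/\sigma}$ for $t\ge2$.
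\end{lemma}

\begin{proof}
By the theorem of Batty and Duyckaerts \cite{BD}, the conclusion holds if $i\R$ lies in the resolvent set of $\cA$ and $\|(\cA-i\la)^{-1}\|=O(|\la|^\sigma\log^q|\la|)$ as $|\la|\to\infty$.

Admissibility excludes the eigenvalue $0$. An eigenvector for $i\la\ne0$ has $dv=0$, hence $cv=0$ and $Ku=\rho\la^2u$. On the given open set $v=0$, so the equation for $v$ gives $u=0$ there. Eigenfunctions of $A$ are real analytic in $\Omega$. Therefore $u\equiv0$, and then $v\equiv0$ for the same reason.

By conjugation it remains to treat large positive $\la$. Since $\la\|\sqrt d\,Gcu\|^2=\im\ip{Su}{u}$, \eqref{H} gives $\la\|S^{-1}\|\le C/\gamma$. Put $Q=\cL+i\la\cD-\la^2\cM$. The equation $Q(u,v)=(f,g)$ means $Su=f-cGg$ and $v=G(g-cu)$. So $\la\|Q^{-1}\|\le C/\gamma$. Applying the inequality $\|\cL^{1/2}X\|^2\le|\ip{QX}{X}|+C\la^2\|X\|^2$, its analogue for $Q^*$, and duality, we get in turn
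\[
\|\cL^{1/2}Q^{-1}\|+\|Q^{-1}\cL^{1/2}\|\le C/\gamma,\qquad\|\cL^{1/2}Q^{-1}\cL^{1/2}\|\le C\la/\gamma .
\]
The solution of $(\cA-i\la)(X,Y)=(F_0,F_1)$ is $Y=Q^{-1}(\cL F_0-i\la\cM F_1)$, $X=(Y-F_0)/(i\la)$. Hence $\|(\cA-i\la)^{-1}\|\le C/\gamma$.
\end{proof}

We also need the spectral cluster bounds
\begin{equation}\label{sogge}
\sum_{|\sqrt{\mu_j}-k|\le1}e_j(x)^2\le Ck^{n-1},\qquad\sum_{|\sqrt{\mu_j}-k|\le1}|\nabla e_j(x)|^2\le Ck^{n+1},\qquad x\in\Omega,\ k\ge1 .
\end{equation}
For smooth domains with $n\ge2$, the first is Sogge's theorem \cite[Theorem 1.1]{So}. The second follows from it by applying the elliptic estimate $\|\nabla w\|_\infty^2\le C\|w\|_\infty\|\Delta w\|_\infty$, valid when $w|_\Gamma=0$, to linear combinations of these $e_j$. For an interval or a square, both bounds follow from the explicit eigenfunctions.

\section{Two constructions of weakly damped modes}\label{s4}

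\begin{proposition}\label{p1}
Let $\sigma$ be as in Theorem \ref{t1}, and fix $R>1$. For large $\La$, put $\delta=\La^{-\sigma}\log^2\La$ and $b=d+\delta$. For all $\rho\in[1/R,R]$ outside a set of measure at most $C\log^{-2}\La$, \eqref{Q} holds for some $u$ and some $\la\asymp\La$.
\end{proposition}

\begin{proposition}\label{p2}
Assume \eqref{E}, and fix $\rho>0$. Suppose either that $\alpha=1$, $\sigma=5/2$ and $\Omega$ is smooth or a square, or that $\alpha=0$, $\sigma=4$ and $\Omega=(0,\pi)$. For every large $\La$, \eqref{Q} holds with $b=d$ and $\delta=C\La^{-\sigma}$, for some $u$ and some $\la\asymp\La$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p1}]
Put
\[
I=[\la_-,\la_+]=\Big[\frac{\La}{2\sqrt R},\,3\sqrt R\,\La\Big],\qquad\cJ=\{j:\La^2\le\kappa_j\le4\La^2\},\qquad N=\#\cJ .
\]
By Weyl's law, $N\asymp\La^{n/2}$ if $\alpha=1$ and $N\asymp\La^n$ if $\alpha=0$. The bounded operator $B$ is real analytic in $\la$. By Rellich's theorem \cite[Chapter VII, \S3]{Ka}, the $h_j$, $j\in\cJ$, are Lipschitz on $I$, and $h_j$ and $u_j$ can be taken analytic off a finite set. Define
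\[
\gamma_j(\la)=\|\sqrt b\,G_b(\la)cu_j(\la)\|^2,\qquad\text{so that}\qquad\|Gcu_j\|^2\le\gamma_j/\delta .
\]
In the first two steps we prove
\begin{equation}\label{claim}
\tfrac12\La^2\le h_j(\la)\le5\La^2\quad(j\in\cJ,\ \la\in I),\qquad\sum_{j\in\cJ}\int_I\gamma_j\,d\la\le CN\La^{1-\sigma}.
\end{equation}

{\it Step 1.} Let $\alpha=1$. Then $\|B\|\le C/(\La\delta)=o(\La^2)$, which gives the bounds on $h_j$. Let $\Pi$ be the spectral projection of $K$ on $[0,10\La^2]$. Its rank is at most $CN$. From $(K-h_j)u_j=Bu_j$ and \eqref{real},
\[
\|(1-\Pi)u_j\|\le C\La^{-2}\|Gcu_j\|\le C\La^{-2}\delta^{-1/2}\gamma_j^{1/2}.
\]
By \eqref{id}, $\|\sqrt b\,G\|\le C\La^{-1}\delta^{-1/2}$. Hence, for large $\La$,
\[
\|\sqrt b\,Gc(1-\Pi)u_j\|\le C\La^{-3}\delta^{-1}\gamma_j^{1/2}\le\tfrac12\gamma_j^{1/2}.
\]
So $\gamma_j\le4\|\sqrt b\,Gc\Pi u_j\|^2$. As the $u_j$ are orthonormal, $\sum_{j\in\cJ}\gamma_j\le4\|\sqrt b\,Gc\Pi\|_{\HS}^2$, where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Apply Lemma \ref{l1}(i) to $f=ce_k$ for each $e_k$ in the range of $\Pi$. The integral over $I$ is then at most $CN\La^{-2}$, as claimed.

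\smallskip
{\it Step 2.} Let $\alpha=0$. Now let $\Pi$ be the spectral projection of $L$ on $[0,4\la_+^2]$. Its rank is $r\asymp\La^{n/2}$. On the range of $1-\Pi$, the operator $(1-\Pi)P_b(1-\Pi)$ has real part at least $3\la_+^2$. Let $G_\perp$ be its inverse, extended by zero. Then $\|G_\perp\|\le C\La^{-2}$, and the equation gives $\|LG_\perp\|\le C$. Applying $G$ to $P_bG_\perp=1-\Pi+i\la\Pi bG_\perp$ yields
\begin{equation}\label{split}
G=G_\perp+G\Pi(1-i\la bG_\perp).
\end{equation}
Thus $B$ is the sum of an operator of norm at most $1$ and one of rank at most $2r$, both self-adjoint. The min-max principle gives $\kappa_{j-2r}-1\le h_j\le\kappa_{j+2r}+1$. Since $r=o(j)$ for $j\in\cJ$, Weyl's law gives the bounds on $h_j$.

The numbers $w_k=\sum_{j\in\cJ}|\ip{LG_\perp cu_j}{e_k}|^2$ vanish for $k\le r$, and satisfy $w_k\le C$ and $\sum_kw_k\le CN$. Therefore
\[
\sum_{j\in\cJ}\|G_\perp cu_j\|^2=\sum_{k>r}\mu_k^{-4}w_k\le C\sum_{k=r+1}^{r+N}k^{-8/n}.
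\]
The last sum is $O(\La^{n/2-4})$, $O(\log\La)$ or $O(\La^{n-8})$ according as $n<8$, $n=8$ or $n>8$. In each case it is $O(N\La^{-\sigma})$. By \eqref{split},
\[
\sum_{j\in\cJ}\gamma_j\le CN\La^{-\sigma}+C\|\sqrt b\,G\Pi\|_{\HS}^2 .
\]
By Lemma \ref{l1}(i), the integral over $I$ of the last term is at most $Cr\La^{-2}\le CN\La^{1-\sigma}$. This proves \eqref{claim}.

\smallskip
{\it Step 3.} Fix $j\in\cJ$ with $\int_I\gamma_j\,d\la\le C\La^{1-\sigma}$, and put $\rho_j(\la)=h_j(\la)/\la^2$. By \eqref{claim}, $\rho_j(\la_-)>R$ and $\rho_j(\la_+)<1/R$. So $\rho_j(I)\supset[1/R,R]$. Since $G'=G(2\la-ib)G$ and $u_j$ is real, off a finite set we have
\[
|h_j'|=|\ip{B'u_j}{u_j}|\le C\La\|Gcu_j\|\,\|G^*cu_j\|=C\La\|Gcu_j\|^2\le C\La\gamma_j/\delta .
\]
Hence $|\rho_j'|\le C\La^{-1}(1+\gamma_j/\delta)$. For $I'=\{\la\in I:\gamma_j(\la)>\delta\}$ this gives
\[
|\rho_j(I')|\le\int_{I'}|\rho_j'|\,d\la\le\frac{C}{\La\delta}\int_I\gamma_j\,d\la\le\frac{C}{\log^2\La}.
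\]
Every $\rho\in[1/R,R]\setminus\rho_j(I')$ equals $\rho_j(\la)$ for some $\la\in I\setminus I'$. For that $\la$, the function $u=u_j(\la)$ satisfies \eqref{Q}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $G_1$ correspond to $b\equiv1$, and put $\vartheta_j=\|G_1(\nu_j)ce_j\|^2$. For $\la\in[\La,2\La]$, let
\[
\cJ(\la)=\{j:|\nu_j-\la|\le1/\La\},\qquad\cJ'(\la)=\{j:|\nu_j-\la|\le3/\La\}.
\]

{\it Step 1.} We show that it suffices to find $\la\in[\La,2\La]$ with
\begin{equation}\label{window}
\cJ(\la)\ne\emptyset,\qquad\sum_{k\in\cJ'(\la)}\vartheta_k\le C\La^{-\sigma}\,\#\cJ(\la).
\end{equation}
Write $G=G_d(\la)$ and $v_j=Gcu_j(\la)$. By \eqref{E}, $\|B\|\le C/\La$. So for $j\in\cJ(\la)$ we have $h_j(\la)=\rho\la_j^2$ with $|\la_j-\nu_j|\le C\La^{-2}$, and thus $|\la_j-\la|\le2/\La$. It follows that $|\kappa_k-h_j(\la)|\ge C^{-1}$ for $k\notin\cJ'(\la)$.

Let $\Pi$ project onto the span of the $e_k$, $k\in\cJ'(\la)$. By \eqref{real}, $\|(1-\Pi)u_j\|\le C\|v_j\|$. Hence $\|Gc(1-\Pi)u_j\|\le\frac12\|v_j\|$, and
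\[
\sum_{j\in\cJ(\la)}\|v_j\|^2\le4\|Gc\Pi\|_{\HS}^2=4\sum_{k\in\cJ'(\la)}\|Gce_k\|^2\le C\sum_{k\in\cJ'(\la)}\vartheta_k .
\]
The last step uses $G=[1+G(P_1(\nu_k)-P_d(\la))]G_1(\nu_k)$, where the bracket is uniformly bounded by \eqref{E}.

Choose $j\in\cJ(\la)$ with $\|v_j\|^2\le C\La^{-\sigma}$, and let $u=u_j(\la)$. Since $\|P_d(\la_j)-P_d(\la)\|\le C$, the resolvent identity gives $\|G_d(\la_j)cu-v_j\|\le C\La^{-1}\|v_j\|$. Using \eqref{real} and $\sigma\le4$, we get
\[
\|G_d(\la_j)cu\|^2\le C\La^{-\sigma},\qquad\|(T_d(\la_j)-\rho\la_j^2)u\|\le C\La^{-1-\sigma/2}\le C\La^{1-\sigma}.
\]
This is \eqref{Q} at the frequency $\la_j$.

\smallskip
{\it Step 2.} Let $\alpha=1$. For an integer $k\asymp\sqrt\La$, put $\mathcal B_k=\{j:k\le\sqrt{\mu_j}<k+1\}$ and $\tau_k=k^2/\sqrt\rho$. By duality there are $f_j$ with $\sum\|f_j\|^2\le1$ such that
\[
\Big(\sum_{j\in\mathcal B_k}\vartheta_j\Big)^{1/2}=\ip cF,\qquad F=\sum_{j\in\mathcal B_k}e_j\psi_j,\qquad\psi_j=G_1(\nu_j)^*f_j .
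\]
Since $|\nu_j^2-\tau_k^2|\le C\La^{3/2}$, the spectral theorem gives
\[
\La\|\psi_j\|+\|\nabla\psi_j\|+\La^{-1/2}\|(\Delta+\tau_k^2-\mu_j)\psi_j\|\le C\|f_j\| .
\]
Both $e_j$ and $\psi_j$ vanish on $\Gamma$, so the extension of $F$ by zero lies in $H^2(\R^n)$. Moreover,
\[
(\Delta+\tau_k^2)F=\sum_{j\in\mathcal B_k}\big[e_j(\Delta+\tau_k^2-\mu_j)\psi_j+2\nabla e_j\cdot\nabla\psi_j\big].
\]
By \eqref{sogge} and the Cauchy--Schwarz inequality,
\[
\|F\|^2+\La^{-3}\|(\Delta+\tau_k^2)F\|^2\le Ck^{n-1}\La^{-2}.
\]
Extend $c$ by zero. Plancherel's theorem and the Cauchy--Schwarz inequality now give
\[
\sum_{j\in\mathcal B_k}\vartheta_j\le C\La^{(n-5)/2}\int_{\R^n}\frac{|\hat c(\xi)|^2\,d\xi}{1+\La^{-1}(|\xi|-\tau_k)^2}.
\]
The $\tau_k$ are $C^{-1}\sqrt\La$-separated. Summing over $k$, we obtain
\[
\sum_{\La/2\le\nu_j\le3\La}\vartheta_j\le C\La^{(n-5)/2}\|c\|^2 .
\]
Let $\la$ run over $(\La+\La^{-1}\Z)\cap[\La,2\La]$. Each index lies in at most seven sets $\cJ'(\la)$, while $\sum_\la\#\cJ(\la)\ge C^{-1}\La^{n/2}$ by Weyl's law. So one of these $\la$ satisfies \eqref{window}.

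\smallskip
{\it Step 3.} Let $\alpha=0$ and $\Omega=(0,\pi)$, so that $\nu_j=j/\sqrt\rho$ and $e_j=\sqrt{2/\pi}\sin jx$. Call $j$ good if $\nu_j\in[\La,2\La]$ and $|\nu_j-k^2|\ge\sqrt\La/2$ for all integers $k$. There are at least $C^{-1}\La$ good indices. With $c_p=\pi^{-1}\int_0^\pi c\cos px\,dx$, we have $\ip{ce_j}{e_k}=c_{j-k}-c_{j+k}$. Therefore
\[
\sum_{j\text{ good}}\vartheta_j\le\frac{C}{\La^2}\sum_{p\in\Z}|c_p|^2\sum_\pm\ \sum_{k\ge1:\ p\pm k\text{ good}}\Big(k^2-\frac{p\pm k}{\sqrt\rho}\Big)^{-2}.
\]
In the inner sum, the terms with $k\le\sqrt\La/2$ contribute $O(\La^{-3/2})$. For larger $k$, the numbers in parentheses are $\sqrt\La/2$-separated and have modulus at least $\sqrt\La/2$. These terms contribute $O(\La^{-1})$. The total is thus $O(\La^{-3})$, and some good $j$ has $\vartheta_j\le C\La^{-4}$. Taking $\la=\nu_j$ gives $\cJ(\la)=\cJ'(\la)=\{j\}$, and \eqref{window} holds.
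\end{proof}

\section{Three inequalities for random couplings}\label{s5}

Let $E_\la=\operatorname{span}\{e_j:|\kappa_j-\rho\la^2|\le1\}$. We construct couplings such that, for all large $\la$,
\begin{equation}\label{obs}
\gamma(\la)\|u\|^2\le C\|\sqrt d\,v\|^2\qquad\text{whenever }u\in E_\la\text{ and }P_d(\la)v=cu .
\end{equation}

Enclose $\Omega$ in a cube $(-l,l)^n$, with $l=\pi$ in the setting of Theorem \ref{t4}. On the cube we use the real orthonormal basis
\[
\phi_\xi(x)=(2l)^{-n/2}(\cos\xi\cdot x+\sin\xi\cdot x),\qquad\xi\in(\pi/l)\Z^n .
\]
For the square we use instead $\phi_\xi(x)=\sqrt{2/\pi}\cos(\xi_1x_1)\phi_{\xi_2}(x_2)$, with $l=\pi$ and integers $\xi_1\ge1$ and $\xi_2$. These functions are orthonormal on $(0,\pi)\times(-\pi,\pi)$.

Let $g_\xi$ be independent standard Gaussian variables. Let $a_\xi\ge0$ vanish for $|\xi|<2$ and satisfy
\begin{equation}\label{budget}
\sum_{2^k\le|\xi|<2^{k+1}}a_\xi^2\le Ck^{-4},\qquad k\ge1 .
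\end{equation}
Put $Z=\sum a_\xi g_\xi\phi_\xi$. By the Salem--Zygmund inequality \cite[Chapter 6]{Kh}, the expected sup norm of the $k$-th dyadic block is at most $C\sqrt k$ times the square root of the sum in \eqref{budget}. This is $O(k^{-3/2})$, so $Z$ is almost surely continuous. Set
\begin{equation}\label{c}
c=\eps_1\chi\,(1+\eps_2Z).
\end{equation}
Here $\chi\in C(\overline\Omega;[0,1])$ equals $1$ on $\omega^{\eps_0/2}$ and $0$ on $\Omega\setminus\omega^{\eps_0}$. For Theorem \ref{t4}, we choose an interval $\omega$ and $\eps_0>0$ so that the closure of $\omega^{\eps_0}$ lies in the given subinterval. For the square, $\chi=1$. The constant $\eps_1\in(0,\frac12\mu_1^{3/2})$ is arbitrary, and $\eps_2>0$ is so small that $\eps_2\|Z\|_\infty\le1/2$ with positive probability.

\begin{proposition}\label{p3}
In each of the following cases, the $a_\xi$ can be chosen so that, almost surely, \eqref{obs} holds for all large $\la$:

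{\rm(i)} in the setting of Theorem \ref{t2}, for all $\rho>0$ simultaneously, with $\gamma=\la^{-3}\log^{-6}\la$;

{\rm(ii)} in the setting of Theorem \ref{t4}, with $\gamma=\la^{-\sigma}\log^{-8}\la$;

{\rm(iii)} in the setting of Theorem \ref{t5}, with $\gamma=\la^{-\sigma}$.
\end{proposition}

In each case we test $P_d(\la)v=cu$ against a family of functions $\psi\in D(L)$:
\begin{equation}\label{test}
\ip{cu}{\psi}=\ip{v}{(L-\la^2)\psi}+i\la\ip{dv}{\psi}.
\end{equation}
The next lemma bounds the left side from below. It combines a Gaussian small ball estimate with the usual net argument.

\begin{lemma}\label{l4}
Let $(\psi_\iota)$ be a finite family that vanishes where $\chi\neq1$ and satisfies $\sum_\iota|\ip f{\psi_\iota}|^2\le C\|f\|^2$. Let $\Xi$ be a finite set on which $a_\xi\asymp a>0$. Let $\cE\subset L^2(\Omega)$ be a subspace of dimension at most $r$, whose unit vectors satisfy
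\[
\|u\|_\infty^2\le r,\qquad\sum_\iota\sum_{\xi\in\Xi}|\ip{\phi_\xi u}{\psi_\iota}|^2\ge M .
\]
Let $\ell\ge1$. Outside an event of probability at most $(3\ell)^{2r}e^{-M/(Cr)}$, every unit vector $u\in\cE$ satisfies
\[
\Big(\sum_\iota|\ip{cu}{\psi_\iota}|^2\Big)^{1/2}\ge C^{-1}a\sqrt M-C\ell^{-1}\|c\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $u$ and condition on the $g_\xi$ with $\xi\notin\Xi$. The vector $(\ip{cu}{\psi_\iota})_\iota$ then has the form $Jg+f$, where $g=(g_\xi)_{\xi\in\Xi}$, $f$ is fixed, and $J$ is real linear. The hypotheses give
\[
\|J\|^2\le\theta_0:=Ca^2r,\qquad\|J\|_{\HS}^2\ge\theta_1:=C^{-1}a^2M .
\]
Let $s_i$ be the singular values of $J$. Computing the Gaussian integral, and using $\log(1+x)\ge x/2$ on $[0,1]$, we find
\[
\mathbb E\,e^{-|Jg+f|^2/(2\theta_0)}\le\prod_i(1+s_i^2/\theta_0)^{-1/2}\le e^{-\theta_1/(4\theta_0)} .
\]
By Markov's inequality, $\mathbb P(|Jg+f|^2\le\theta_1/4)\le e^{-\theta_1/(8\theta_0)}$. Take the union of these events over an $\ell^{-1}$-net of the unit sphere of $\cE$ with at most $(3\ell)^{2r}$ points. The map $u\mapsto(\ip{cu}{\psi_\iota})_\iota$ has norm at most $C\|c\|_\infty$, which extends the bound from the net to the sphere.
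\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}{\rm(i)}]
Take $a_\xi^2=|\xi|^{-n}\log^{-4}|\xi|$ for $|\xi|\ge2$.

{\it Step 1. Test functions.} Fix $x_0\in\overline\omega$. Let $\Sigma=\Gamma$ if $x_0\in\Gamma$, and let $\Sigma$ be a hyperplane through $x_0$ otherwise. Choose Euclidean coordinates $(x',x_n)$ centered at $x_0$ in which $\Sigma$ is tangent to $\{x_n=0\}$. For small $\theta\in\R^{n-1}$, the noncharacteristic problems
\[
|\nabla\Phi^\pm|=1,\qquad\Phi^\pm=\theta\cdot x'\ \text{ on }\Sigma,\qquad\pm\partial_n\Phi^\pm>0
\]
have solutions that are smooth in $(x,\theta)$ near $(0,0)$, on both sides of $\Sigma$. They satisfy $\nabla\Phi^\pm(0,\theta)=(\theta,\pm\sqrt{1-|\theta|^2})$.

For $\zeta=(\eta,\tau)$ in a narrow convex cone $|\eta|\le\eps\tau$, put $\varphi_\zeta^\pm=\tau\Phi^\pm(x,\eta/\tau)$. (If $n=1$, there is no $\eta$.) The matrix $\partial_\zeta\nabla_x\varphi^\pm_\zeta$ is homogeneous of degree $0$ in $\zeta$, and equals $\operatorname{diag}(1,\dots,1,\pm1)$ at $x=0$, $\eta=0$. So on a small ball about $x_0$, and for small $\eps$,
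\[
|\nabla(\varphi^\pm_\zeta-\varphi^\pm_{\zeta'})|\ge\tfrac12|\zeta-\zeta'|,\qquad\partial_n(\varphi_\zeta^+-\varphi_\zeta^-)\ge\tau ,
\]
and each $x$-derivative of $\varphi^\pm_\zeta-\varphi^\pm_{\zeta'}$ is $O(|\zeta-\zeta'|)$. Let $(q_\zeta)$, $\zeta\in\Z^n$, be a bounded family in $C_0^\infty$ of the ball. Repeated integration by parts shows that the Gram matrix of $(q_\zeta e^{i\varphi_\zeta^\pm})$ in $L^2(\R^n)$ has entries $O((1+|\zeta-\zeta'|)^{-n-1})$. By Schur's test,
\begin{equation}\label{bessel}
\sum_\zeta|\ip f{q_\zeta e^{i\varphi_\zeta^\pm}}|^2\le C\|f\|^2 .
\end{equation}

Cover $\overline\omega$ by finitely many such balls of radius less than $\eps_0/2$, those centered in $\Omega$ being contained in $\Omega$. Take real cutoffs $\chi_p$ supported in them, with $\sum_p\chi_p^2\ge1$ on $\omega$. For a large integer $\ell$, put $W=\log^2\ell$ and
\[
\psi_{p,\zeta}=\chi_p\big(e^{i\varphi_\zeta^+}-e^{i\varphi_\zeta^-}\big),\qquad\zeta\in\Z^n,\quad|\tau-\ell|\le W,\quad|\eta|\le\eps\ell/2 ,
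\]
with the phases of the $p$-th ball. There are $\asymp W\ell^{n-1}$ of these functions. They vanish on $\Gamma$, so they belong to $D(A)$. If $|\la-\ell|\le1$, the eikonal equation gives $(\Delta+\la^2)(\chi_pe^{i\varphi_\zeta^\pm})=W\ell\,q_\zeta e^{i\varphi_\zeta^\pm}$ with a bounded family $(q_\zeta)$. Since $d\ge d_0$ on the parts of the balls in $\Omega$, \eqref{test} and \eqref{bessel} give
\begin{equation}\label{up}
\sum_{p,\zeta}|\ip{cu}{\psi_{p,\zeta}}|^2\le CW^2\ell^2\|\sqrt d\,v\|^2 .
\end{equation}

{\it Step 2. The hypotheses of Lemma \ref{l4}.} Fix an integer $R$. For an integer $k\in[\ell/R,R\ell]$, let $\cE_k=\operatorname{span}\{e_j:|\mu_j-k|\le2\}$. By \eqref{sogge}, we may take $r=C\ell^{(n-1)/2}$. Let $u\in\cE_k$ be a unit vector. Then $\|\nabla u\|\le C\ell^{1/2}$ and $\|\Delta u\|\le C\ell$. Also $\|u\|_{L^2(\omega)}\ge C^{-1}$, by \eqref{O} with $\tau=\sqrt k$.

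Put $F=u\overline{\psi_{p,\zeta}}$, extended by zero. One integration by parts in $x_n$ gives
\[
\|F\|^2=2\int\chi_p^2|u|^2\big(1-\cos(\varphi_\zeta^+-\varphi_\zeta^-)\big)dx=2\int\chi_p^2|u|^2dx+O(\ell^{-1/2}).
\]
Both factors of $F$ vanish on $\Gamma$, so $F\in H_0^2(\Omega)$. The product rule gives $\|(\Delta+\ell^2)F\|\le C\ell^{3/2}$. Hence the squared Fourier coefficients of $F$ outside $\Xi=\{\ell/2\le|\xi|\le2\ell\}$ sum to $O(\ell^{-1})$. Summing over $p$ and $\zeta$, we see that Lemma \ref{l4} applies with
\[
M=C^{-1}W\ell^{n-1},\qquad a^2=\ell^{-n}\log^{-4}\ell .
\]

{\it Step 3. Conclusion.} The exceptional probability is at most
\[
\exp\big(\ell^{(n-1)/2}(C\log\ell-C^{-1}\log^2\ell)\big),
\]
which is summable over the pairs $(\ell,k)$. Also $\ell^{-1}=o(a\sqrt M)$. By the Borel--Cantelli lemma, almost surely, for every integer $R$, all large $\ell$ and all $k\in[\ell/R,R\ell]$,
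\[
\sum_{p,\zeta}|\ip{cu}{\psi_{p,\zeta}}|^2\ge C_R^{-1}W\ell^{-1}\log^{-4}\ell\ \|u\|^2,\qquad u\in\cE_k .
\]
Given $\rho$ and a large $\la$, take $\ell=\lfloor\la\rfloor$ and $k=\lfloor\sqrt\rho\,\la\rfloor$. Then $E_\la\subset\cE_k$, and \eqref{up} yields \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}{\rm(ii)}]
For large $\la$, the space $E_\la$ is either trivial or spanned by one $e_j$ with $|\nu_j-\la|\le1$. Put $W=\log^2j$. Let $k_j=\lfloor\nu_j\rfloor$ if $\alpha=1$, and $k_j=\lfloor\sqrt{\nu_j}\rfloor$ if $\alpha=0$. Fix a nonzero, nonnegative $\chi_1\in C_0^\infty(\omega)$, and set
\[
\psi_\tau=\chi_1e^{i\tau x}\quad(\tau\in\Z,\ |\tau-k_j|\le W),\qquad\Xi_j=\{\xi\in\Z:|\xi-k_j-j|\le W\}.
\]
The function $(L-\la^2)\psi_\tau$ is $e^{i\tau x}$ times a linear combination of $\chi_1$ and its first four derivatives, with coefficients $O(W\la^{(3-\alpha)/2})$. By \eqref{test} and Bessel's inequality,
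\begin{equation}\label{up1}
\sum_\tau|\ip{ce_j}{\psi_\tau}|^2\le CW^2\la^{3-\alpha}\|\sqrt d\,v\|^2 .
\end{equation}
The function $\phi_{\tau+j}e_je^{-i\tau x}$ is a fixed nonzero constant plus exponentials of frequencies $2j$, $-2\tau$ and $-2\tau-2j$. Hence $|\ip{\phi_{\tau+j}e_j}{\psi_\tau}|\ge C^{-1}$ for large $j$. So we can use Lemma \ref{l4} with $\Xi=\Xi_j$, $r=1$, $M=C^{-1}W$ and $\ell=j$, once the amplitudes are chosen.

If $\alpha=0$, take $a_\xi^2=|\xi|^{-1}\log^{-4}|\xi|$ for $|\xi|\geq 2$. Then $a^2\asymp\la^{-1}\log^{-4}\la$ on $\Xi_j$.

If $\alpha=1$, then $k_j=j^2/\sqrt\rho+O(1)$, so the $\Xi_j$ are disjoint for large $j$. Take $a_\xi^2=j^{-1}\log^{-6}j$ on these sets and $a_\xi=0$ elsewhere. Then \eqref{budget} holds, and $a^2\asymp\la^{-1/2}\log^{-6}\la$ on $\Xi_j$.

In both cases the probabilities $9j^2e^{-W/C}$ are summable, and $j^{-1}=o(a\sqrt W)$. Almost surely, the left side of \eqref{up1} is therefore at least $C^{-1}a^2W$ for all large $j$. This gives \eqref{obs}.
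\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}{\rm(iii)}]
The plate frequencies are the integers $N=p^2+q^2$ with $p,q\ge1$. We use the fact that each of them resonates with waves $\sin(Nx_1)$ that travel along the side $x_2=0$, where the damping is weak.

If $E_\la$ is nontrivial, it is the eigenspace of $A$ for such an $N$, and $|\la^2-N^2|\le1$. By the divisor bound, its dimension $r$ is $O(N^\eps)$ for every $\eps>0$. Its unit vectors satisfy $\|u\|_\infty^2\le r$. Put $s=N^{-1/(\beta+2)}$ and $W=s^{-4}$. Fix a nonzero real $\chi_1\in C_0^\infty(1,2)$, and set
\[
\psi_\tau=\sin(Nx_1)\,\chi_1(x_2/s)\,e^{i\tau x_2},\qquad\tau\in\Z,\ |\tau|\le W .
\]
We have $d\asymp s^\beta$ on the support of $\psi_\tau$. Applying $A-\la^2$ replaces $\chi_1$ by a combination of $\chi_1,\chi_1',\chi_1''$ with coefficients $O(W^2)$. By \eqref{test} and Bessel's inequality,
\begin{equation}\label{up2}
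\sum_\tau|\ip{cu}{\psi_\tau}|^2\le C(W^4s^{-\beta}+N^2s^\beta)\|\sqrt d\,v\|^2\le CNs^{-16}\|\sqrt d\,v\|^2 .
\end{equation}
Let
\[
\Xi_N=\big\{(N+p,\xi_2)\in\Z^2:\ p,q\ge1,\ p^2+q^2=N,\ \big||\xi_2|-q\big|\le2W\big\}.
\]
The union of these sets has $O(\La^{1+4/(\beta+2)})$ points in $|\xi|\le\La$. Take $a_\xi^2=|\xi|^{-1-4/(\beta+2)}\log^{-4}|\xi|$ on the union, and $a_\xi=0$ elsewhere. Then \eqref{budget} holds, and $a^2\asymp(NW\log^4N)^{-1}$ on $\Xi_N$.

Let $u=\frac2\pi\sum u_{pq}\sin px_1\sin qx_2$ be a unit vector of $E_\la$, and choose $(p,q)$ with $|u_{pq}|^2\ge1/r$. By orthogonality in $x_1$, the number $\ip{\phi_{(N+p,\xi_2)}u}{\psi_\tau}$ is a fixed nonzero multiple of $u_{pq}\int\phi_{\xi_2}f_\tau\,dx_2$, where
\[
f_\tau=\sin(qx_2)\chi_1(x_2/s)e^{-i\tau x_2},\qquad\|f_\tau\|^2\ge C^{-1}s\min\{1,q^2s^2\}\ge C^{-1}s^3 .
\]
Since $sW=s^{-3}$ and $\hat\chi_1$ decays rapidly, the squared Fourier coefficients of $f_\tau$ with $||\xi_2|-q|>2W$ sum to $o(s^3)$. So Lemma \ref{l4} applies with $M=C^{-1}Ws^3/r=(Csr)^{-1}$ and $\ell=N$.

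The probabilities $(3N)^{2r}e^{-1/(Csr^2)}$ are summable, because $1/s$ is a positive power of $N$. Also $s^4/N=o(a^2M)$ and $N^{-2}=o(s^4/N)$. Almost surely, for large $N$, the left side of \eqref{up2} is therefore at least $s^4/N$ for every unit $u\in E_\la$. This gives \eqref{obs}, since $N^{-2}s^{20}=N^{-\sigma}$.
\end{proof}

\section{Proof of the main results}\label{s6}

Since $m$ is nonincreasing, the lower bounds need only be proved for large $t$.

\begin{proof}[Proof of Theorem \ref{t1}]
Apply Proposition \ref{p1} with $\La=2^k$. The exceptional sets have measure $O(k^{-2})$, so almost every $\rho\in[1/R,R]$ lies in only finitely many of them. For such $\rho$ and all large $k$, Lemma \ref{l2} gives
\[
m(t)\ge C^{-1}2^{-k}\qquad\text{if }t\le C^{-1}2^{k\sigma}k^{-2}.
\]
For large $t$, the least $k$ that meets this condition satisfies $2^{k\sigma}\le Ct\log^2t$. Finally, let $R$ run through the integers.
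\end{proof}

\begin{proof}[Proof of Theorems \ref{t3} and \ref{t4}{\rm(i)}]
In Theorem \ref{t4}, condition \eqref{E} holds by Lemma \ref{l1}(ii). In both theorems, Proposition \ref{p2} and Lemma \ref{l2} give $m(t)\ge(C\La)^{-1}$ for $t\le C^{-1}\La^\sigma$ and all large $\La$. Take $\La=(Ct)^{1/\sigma}$.
\end{proof}

For the remaining proofs, fix a realization of \eqref{c} for which $\eps_2\|Z\|_\infty\le1/2$ and the conclusion of Proposition \ref{p3} holds. Then $\frac12\eps_1\chi\le c\le\frac32\eps_1\chi$. So $c$ is admissible and has the stated positivity and support properties. It also meets the first two hypotheses of Lemma \ref{l3}.

Write $u\in D(K)$ as $u_0+u_1$ with $u_0\in E_\la$ and $u_1\perp E_\la$. Whenever $G=G_d(\la)$ exists and $\la$ is large, \eqref{obs} applied to $u_0$ gives
\begin{equation}\label{last}
\gamma^{1/2}\|u\|\le C\|\sqrt d\,Gcu\|+C\big(\gamma^{1/2}+\|\sqrt d\,G\|\big)\|u_1\| .
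\end{equation}
We estimate $u_1$ from the identity $(K-\rho\la^2)u=Su+cGcu$.

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t4}{\rm(ii)}]
By Lemma \ref{l1}(ii), $\|G\|\le C/\la$. Also $\gamma^{1/2}\le1/\la$. Since $c\le C\sqrt d$, we have $\|u_1\|\le\|Su\|+C\|\sqrt d\,Gcu\|$. So \eqref{last} implies \eqref{H}. Lemma \ref{l3} gives $m(t)\le C(t^{-1}\log^7t)^{1/3}$ in Theorem \ref{t2}, and $m(t)\le C(t^{-1}\log^9t)^{1/\sigma}$ in Theorem \ref{t4}. These imply the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
{\it Step 1.} We show that $\|G\|\le Cs^2$ for $\la\ge1$, where now $s=\la^{-1/(\beta+2)}$. Estimates of this kind are known (see \cite{LL}), and we include a short proof. For $w\in H^2(0,2)$ with $w(0)=0$, uniformly in $\mu\in\R$,
\[
\|w\|_{L^2(0,1)}\le C\big(\|w''+\mu w\|_{L^2(0,2)}+\|w\|_{L^2(1,2)}\big).
\]
Indeed, subtract from $w$ the solution of the same equation with zero Cauchy data at $0$ if $\mu\ge0$, or with zero Dirichlet data if $\mu<0$. That solution has norm at most $C\|w''+\mu w\|$. The difference is a multiple of $\sin(\sqrt\mu\,x)$, $x$ or $\sinh(\sqrt{-\mu}\,x)$, and these functions satisfy the inequality.

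Let $f=P_d(\la)v$. Expand $v$ in the functions $\sin px_1$, apply the inequality in the variable $x_2/s$, and use $d\ge s^\beta$ for $x_2\ge s$. Since $\la s^{\beta+2}=1$, we get
\[
\|v\|\le C\big(s^2\|f\|+s^2\la\|dv\|_{L^2(x_2<2s)}+s^{-\beta/2}\|\sqrt d\,v\|\big)\le C\big(s^2\|f\|+s^{-\beta/2}\|\sqrt d\,v\|\big).
\]
By \eqref{id}, $s^{-\beta}\|\sqrt d\,v\|^2\le s^2\|f\|\|v\|$. Hence $\|v\|\le Cs^2\|f\|$.

\smallskip
{\it Step 2.} For large $\la$, Step 1 and \eqref{id} give $\|cGc\|\le1/2$ and $\|\sqrt d\,G\|\le C\la^{-1/2}$. If $E_\la=\{0\}$, then $\|u\|\le2\|Su\|$, and \eqref{H} holds because $\gamma\le\la^{-2}$. Otherwise $|\la^2-N^2|\le1$ for an integer $N$. All other eigenvalues of $K$ are squares of other integers, so $\|u_1\|\le C\la^{-1}(\|Su\|+\|u\|)$. Then \eqref{last} becomes
\[
\gamma^{1/2}\|u\|\le C\|\sqrt d\,Gcu\|+C\la^{-3/2}\big(\|Su\|+\|u\|\big).
\]
Since $\sigma<3$, the term in $\|u\|$ on the right can be absorbed. Thus \eqref{H} holds, and Lemma \ref{l3} with $q=0$ finishes the proof.
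\end{proof}

\begin{remark}\label{const}
The same lemmas recover the rates quoted for positive constants $c$ and $d$. All the operators are then diagonal in the basis $(e_j)$. For $e_j\in E_\la$ one has $\|\sqrt d\,Gce_j\|^2\asymp\la^{-\sigma}$, with $\sigma=4$ if $\alpha=1$ and $\sigma=8$ if $\alpha=0$. Lemma \ref{l2}, applied with $u=e_j$ at a root $\la$ of $T(\la)e_j=\rho\la^2e_j$ near $\nu_j$, gives $m(t)\ge C^{-1}t^{-1/\sigma}$. The proof of Theorem \ref{t2} gives $\|(\cA-i\la)^{-1}\|\le C\la^\sigma$ for large $\la$, and so $m(t)\le Ct^{-1/\sigma}$ by \cite{BT}.
\end{remark}

\end{document}
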